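# LOGARITHMIC ERROR BOUNDS FOR BLOCK GAUSS-SEIDEL WITH IDENTICAL OR MANY RANDOMLY NUMBERED COMMODITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Decomposition methods for traffic assignment often visit the commodities in a fixed cyclic order and reoptimize each one completely. The known bounds on the number of sweeps grow with the number $k$ of commodities. We obtain bounds that do not, for a smooth convex function of the total flow.

For identical commodities, the worst-case error of the sequential method after $N$ sweeps, over all $k$ and all dimensions, is of exact order $1/\log N$. For distinct commodities of comparable size, numbered at random once, we prove a high-probability bound of order $1/\log\min\{N,k/M,k/n\}$. Here $M$ processors work from stale data, $n$ is the number of arcs, and $k$ must be large relative to both. With $s=k/M$ groups of commodities, a relative error of order $1/\log s$ can persist for arbitrarily many sweeps, even on networks with affine delays.

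## 1. INTRODUCTION

In [Chen and Meyer 87], traffic assignment is decomposed by commodity. Their block Gauss-Seidel method (BGS) treats one commodity at a time. Their parallel version (PBGS) treats $M$ at a time, and installs the results for one group while the next is being solved. They prove that accumulation points are optimal, and observe that convergence deteriorates only mildly as processors are added. This raises the question of how many sweeps are needed as the numbers of commodities and processors grow.

Existing sublinear bounds for cyclic block minimization grow with the number of blocks [Beck and Tetruashvili 13], [Hong et al. 17], and in general this growth is real [Sun and Ye 21]. It disappears if a block is drawn independently at every step, which gives a rate $O(1/N)$ in sweeps [Lacoste-Julien et al. 13]; see [Ignashin et al. 25] for traffic assignment. Cyclic conditional gradient methods are analyzed in [Beck et al. 15], and random reordering for linear systems in [Oswald and Zhou 17]. For linear congestion games, [Fanelli et al. 12] bound the number of best-response rounds needed for a constant-factor approximation. None of these results gives arbitrary accuracy for a constrained problem in a number of fixed-order, full-step sweeps that is independent of $k$.

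We study the full-step forms of BGS and PBGS, in which subproblems are solved exactly, without trust regions or a ratio check. Let $D$ be the diameter of the set of feasible total flows, in units for which the gradient is 1-Lipschitz. The results are as follows.

1. For identical commodities, BGS has error $O(D^2/\log N)$ from every starting point (Theorem 3.2). Over general smooth convex objectives this is sharp, whatever the numbering (Theorem 3.4). The worst-case number of sweeps for accuracy $\varepsilon D^2$ is thus $e^{\Theta(1/\varepsilon)}$.

2. For commodities of comparable size, with $k/M$ and $k/n$ large, one random numbering gives error $O(D^2/\log\min\{N,k/M,k/n\})$. This holds with high probability, for both methods and all starting points (Theorem 4.3).

3. For identical commodities and a quadratic objective, BGS has error $O(D^2/\sqrt N)$ (Theorem 3.2). In the same class, PBGS with $s$ sufficiently large groups and scale factors at most 1 can keep an error of order $D^2/\log s$ for arbitrarily long. The same stall occurs on traffic networks with affine delays (Theorem 4.4).

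The bound in item 2 requires many more commodities than arcs. It therefore concerns decomposition by origin-destination pairs or by small groups of travelers, and does not cover decomposition by origins alone.

Section 2 states the problem. Section 3 treats the sequential method and contains the two main lemmas, Section 4 treats the parallel method, and Section 5 lists open questions.

## 2. TRAFFIC ASSIGNMENT PROBLEMS

### 2.1. FORMULATION

A network has $n$ arcs and carries $k\ge2$ commodities. A commodity is a fixed collection of trips, and $\Omega_q$ is the set of arc flow vectors that carry the trips of commodity $q$. The problem is

$$\min\; F(x):=f(x_1+\cdots+x_k)\quad\text{s.t. } x_q\in\Omega_q,\ q=1,\dots,k. \tag{MCP}$$

For a user equilibrium, $f(t)=\sum_j\int_0^{t_j}c_j$, where $c_j$ is the nondecreasing delay on arc $j$.

We assume only that each $\Omega_q\subset\mathbb R^n$ is nonempty, compact and convex, and that $f$ is convex on $\mathbb R^n$ with a 1-Lipschitz gradient. A traffic problem with locally Lipschitz delays has this form. To see this, bound each commodity's arc flows by its demand, extend each $c_j$ by constants outside the feasible range, and rescale the unit of flow on each arc.

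For such $f$ and all $t,t'$,

$$f(t')\ge f(t)+\langle\nabla f(t),t'-t\rangle+\tfrac12\|\nabla f(t')-\nabla f(t)\|^2. \tag{2.1}$$

Conversely, if values and gradients prescribed at finitely many points satisfy (2.1) for every ordered pair, they are attained by a convex function on $\mathbb R^n$ with 1-Lipschitz gradient [Taylor et al. 17].

### 2.2. NOTATION

- $T:=\Omega_1+\cdots+\Omega_k$ (feasible total flows), and $D:=\operatorname{diam}T>0$;
- $x^*,t^*,F^*$: a fixed optimal solution, its total flow and its value;
- $\Gamma:=(k/D)\max_q\operatorname{diam}\Omega_q\ge1$ (relative size of the largest commodity);
- $e(N)$: the value of $F-F^*$ after $N$ sweeps;
- $c,C$: positive absolute constants, which may change from line to line.

The commodities are *identical* if $\Omega_q=T/k$ for all $q$. This occurs when each receives an equal share of the whole trip table. Splitting every commodity into the same number of equal parts increases $k$ and leaves $n$, $D$ and $\Gamma$ unchanged.

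## 3. A SEQUENTIAL METHOD

**BGS Algorithm**

> step 1: choose a feasible $x$;
>
> step 2: (one sweep) for $q=1,\dots,k$, replace $x_q$ by a minimizer of $F$ over $\Omega_q$, with the other blocks fixed;
>
> goto step 2

Some assumption on the numbering is needed, as a bounded version of the familiar rotating-lines example shows. Let $f(t)=\frac12\|t\|^2$ on $\mathbb R^2$, and let

$$\Omega_q=\{\zeta(\cos(q\pi/k),\sin(q\pi/k)):|\zeta|\le\pi/k\}.$$

Ignore the bounds for a moment and start from $t=(0,1)$. Each step rotates $t$ by $\pi/k$ and multiplies its norm by $\cos(\pi/k)$. The steps of any one commodity alternate in sign, decrease in size, and have length at most $\pi/k$. If each commodity starts at minus the sum of its future steps, the initial total is $(0,1)$ and the bounds are never violated. Thus $D\le2\pi$ and $\Gamma\le\pi$, but $e(N)\ge1/4$ for all $N\le k/20$.

### 3.1. CONVERGENCE OF BGS

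The total flow is a moving average of recent subproblem solutions. The next lemma bounds the error of any such average whose terms are nearly optimal against one another. Its proof shows that a persistent oscillation of the gradient must be supported by oscillations of the solutions on every finer time scale, while their total energy is bounded.

**Lemma 3.1** Let $s,N\ge2$, $0\le\delta\le\frac12$ and $B>0$. Let $y_i$, for $1-s\le i\le Ns$, satisfy $\|y_i\|\le B$, and suppose that for $i\ge0$

$$t_i:=t^*+\frac1s\sum_{v=0}^{s-1}y_{i-v}\in T.$$

Put $g_i:=\nabla f(t_i)$. Assume that for all $i\ge1$ and all $j$,

$$\langle g_i,y_i\rangle\le\delta B^2,\qquad\langle g_i,y_i-y_j\rangle\le\delta B^2. \tag{3.1}$$

Then $f(t_{Ns})-F^*\le CB^2/\log\min\{N,s,1/\delta\}$.

**Proof:** By scaling, take $B=1$. Write $E_i:=f(t_i)-F^*\ge0$ and $\Delta_vg_i:=g_i-g_{i-v}$, and define $\Delta_vy_i$ likewise. Any two of the $y_i$, and any two of the $g_i$, are within distance 2.

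*Step 1: three inequalities.* Convexity and (3.1) give

$$E_i\le\frac1s\sum_{v=0}^{s-1}\langle g_i,y_{i-v}\rangle\le\delta+\frac1s\sum_{v=0}^{s-1}\|\Delta_vg_i\|\le3\qquad(i\ge s), \tag{3.2}$$

$$E_i-E_{i-1}\le\frac1s\langle g_i,y_i-y_{i-s}\rangle\le\frac\delta s\qquad(i\ge1). \tag{3.3}$$

For $0\le v<i$, apply (3.1) first at $i$ and then at $i-v$:

$$\langle g_i,y_{i-v}-y_{i-v-s}\rangle\le\delta+\langle g_i,y_{i-v}-y_i\rangle\le2\delta-\langle\Delta_vg_i,\Delta_vy_i\rangle.$$

The sum of the left side over $v<u$ is $s\langle g_i,t_i-t_{i-u}\rangle$. Hence (2.1) gives, for $1\le u\le i$,

$$\frac12\|\Delta_ug_i\|^2\le E_{i-u}-E_i+\frac1s\sum_{v=0}^{u-1}\big(2\delta-\langle\Delta_vg_i,\Delta_vy_i\rangle\big). \tag{3.4}$$

Let $\Lambda:=\min\{N,s,1/\delta\}$. By (3.2), we may assume that $\Lambda$ exceeds any fixed constant. Put $K:=\lfloor\sqrt\Lambda\rfloor$ and $\eta:=9/K+2\delta\le20/\sqrt\Lambda$.

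*Step 2: averaging over time.* Regard the last $Ks$ indices as a cycle. Let $P(u)$ and $X(v)$ be the averages over this cycle of $\|\Delta_ug_i\|^2$ and $-\langle\Delta_vg_i,\Delta_vy_i\rangle$, with differences taken cyclically.

For $u\le s$, sum (3.4) over all but the first $u$ of these indices. The $E$ terms telescope to at most $3u$. Completing the sums to cyclic sums costs at most $2u$ on the left and $4u$ on the right. Therefore

$$\frac12P(u)\le\frac{\eta u}s+\frac1s\sum_{v=0}^{u-1}X(v). \tag{3.5}$$

Let $a_\xi$ and $b_\xi$ be the norms of the normalized Fourier coefficients of $g$ and $y$ on the cycle, at frequency $\xi\in(-\pi,\pi]$. By Parseval's identity,

$$\sum b_\xi^2\le1,\qquad P(u)=\sum4a_\xi^2\sin^2\frac{u\xi}2,\qquad X(v)\le\sum4a_\xi b_\xi\sin^2\frac{v\xi}2.$$

For an integer $1\le U\le s$, put $m_U(\xi):=\min\{1,U|\xi|\}^2$. Then $\sin^2(v\xi/2)\le m_U(\xi)$ for $0\le v\le U$, and

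$$\frac1U\sum_{u=1}^U4\sin^2\frac{u\xi}2\ge\frac18m_U(\xi).$$

When $U|\xi|\le\pi$, the last bound follows from $\sin z\ge2z/\pi$ on $[0,\pi/2]$. Otherwise it follows from $\sum_{u=1}^U\cos u\xi\le\pi/(2|\xi|)<U/2$. Averaging (3.5) over $u\le U$ now yields

$$\frac1{16}\sum a_\xi^2m_U(\xi)\le\frac{\eta U}s+\frac{4U}s\sum a_\xi b_\xi m_U(\xi). \tag{3.6}$$

*Step 3: summing over scales.* Let $U_j:=2^j\lceil\eta s\rceil$ for $j=0,\dots,J$, where $J$ is maximal with $U_J\le s$. Then $J+1\ge c\log\Lambda$. Define

$$\mathcal M(\xi):=\sum_{j=0}^J(j+1)\frac{s^2}{U_j^2}m_{U_j}(\xi),\qquad\mathcal K(\xi):=\sum_{j=0}^J(j+1)\frac s{U_j}m_{U_j}(\xi).$$

Multiply (3.6) at $U_j$ by $(j+1)s^2/U_j^2$ and add. Since $\sum_j(j+1)2^{-j}\le4$,

$$\frac1{16}\sum a_\xi^2\mathcal M(\xi)\le4+4\sum a_\xi b_\xi\mathcal K(\xi). \tag{3.7}$$

We claim that $\mathcal K^2\le128\mathcal M$. For $\xi\ne0$ and $z_j:=U_j|\xi|$,

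$$\mathcal M=(s\xi)^2\sum_j(j+1)\min\{1,z_j^{-1}\}^2,\qquad\mathcal K=s|\xi|\sum_j(j+1)\min\{z_j,z_j^{-1}\}.$$

Let $r$ be the number of $j$ with $z_j\le1$. If $r\ge1$, the first sum is at least $r^2/2$, and the second is at most $2r+\sum_{i\ge0}(r+1+i)2^{-i}\le8r$. If $r=0$, the first is at least $z_0^{-2}$ and the second is at most $4/z_0$. This proves the claim.

By the Cauchy-Schwarz inequality, $S:=\sum a_\xi^2\mathcal M(\xi)$ satisfies $S/16\le4+4\sqrt{128S}$, so $S\le C$. Also $(s/U_j)^2m_{U_j}\ge m_s$, so $\mathcal M\ge\frac12(J+1)^2m_s$. It follows that

$$P(v)\le4\sum a_\xi^2m_s(\xi)\le C/\log^2\Lambda\qquad(0\le v\le s).$$

Average (3.2) over the last $(K-1)s$ indices. For one of them, $E_i\le\delta+C/\log\Lambda$. By (3.3), the error subsequently rises by at most $K\delta\le\Lambda^{-1/2}$. □

**Theorem 3.2** Suppose that the commodities are identical. For every starting point and every $N\ge2$, BGS satisfies

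$$e(N)\le CD^2/\log N.$$

If $f$ is also quadratic, then $e(N)\le D^2\sqrt{3/(N-1)}$.

**Proof:** Let $y_i:=kx_q-t^*$, where $x_q$ is the flow produced at step $i$. Define $y_{1-k},\dots,y_0$ in the same way from the starting flows. Then $t_i$ is the total flow after step $i$, and $y_i$ minimizes $\langle g_i,\cdot\rangle$ over $T-t^*$ for $i\ge1$.

Lemma 3.1 applies with $s=k$, $B=D$ and $\delta=0$, and proves the first assertion for $N\le k^2$. For larger $N$, (3.2) and the case $u=1$ of (3.4) give $e(j)^2\le2kD^2(e(j-1)-e(j))$. The errors are nonincreasing and $e(1)\le3D^2$. Hence $(N-1)e(N)^2\le6kD^4$, which suffices.

Now let $f$ have constant Hessian $H$, with $0\preceq H\preceq I$, and write $\|y\|_H^2=\langle y,Hy\rangle$. The numbers $\psi_i:=\langle g_i,y_i\rangle$ lie in $[-D^2,0]$, because $\langle\nabla f(t^*),y_i\rangle\ge0$. Optimality of $y_{i-1}$ gives

$$\psi_i-\psi_{i-1}\ge\langle g_i-g_{i-1},y_i\rangle=\frac{\|y_i-y_{i-k}\|_H^2+\|y_i\|_H^2-\|y_{i-k}\|_H^2}{2k}.$$

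Summing, we get $\sum_{i=k+1}^{Nk}\|y_i-y_{i-k}\|_H^2\le3kD^2$. Some sweep contributes at most $3kD^2/(N-1)$ to this sum. Since $\|g_i-g_{i-1}\|\le\|y_i-y_{i-k}\|_H/k$, any two gradients in that sweep differ by at most $D\sqrt{3/(N-1)}$. Apply (3.2) at the end of the sweep and use monotonicity. □

### 3.2. WORST-CASE PERFORMANCE FOR BGS

We next construct a sequence in which each term is almost the best response to the moving average of its predecessors. Rotating trajectories combined with convex interpolation were used in [Goujaud et al. 23] to make the heavy-ball method cycle. Here many rotations are superposed, so that the resulting curve has nearly a corner.

**Lemma 3.3** Let $s$ be sufficiently large and $\beta:=1/\ln s$. There are a finite-dimensional real inner product space, vectors $z_i$ ($i\in\mathbb Z$) in it, and numbers $\gamma,\eta$ with $c\beta\le\gamma\le\beta$ and $0<\eta\le C\beta^2/s$, such that

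$$\langle z_i,z_{i+v}\rangle=R(v):=\sum_\xi w_\xi\cos\xi v,\qquad w_\xi\ge0,\quad1\le R(0)\le10,$$

where the sum is finite. Put $\bar z_i:=\frac1s\sum_{v=0}^{s-1}z_{i-v}$ and $\Phi(u):=\langle\bar z_i,z_{i+u}\rangle$. Then:

(i) $\Phi(u)\ge-\gamma-\eta$ for every integer $u$;

(ii) $\Phi(u)\le-\gamma+\eta$ for $u=0,1,2$;

(iii) $\Phi(u)\ge-\gamma+c\beta^4$ for $s/40\le u\le s^2$;

(iv) $\|\bar z_i-\bar z_j\|^2\ge c\beta^3/s^2$ whenever $i\not\equiv j\pmod s$.

**Proof:** Set $a_1:=1$ and $a_{l+1}:=\beta/l^2$ for $1\le l<s$. For large $s$,

$$A:=\sum a_l\le2,\qquad\sum la_l\le3,\qquad\sum l^2a_l\le5\beta s.$$

Let $P:=\lceil1000\ln s\rceil$. For integers $P<p\le2P$ and $1\le l\le s$, define

$$\theta_p:=\frac{2\pi}p,\qquad\xi_{p,l}:=\frac{2\pi l-\theta_p}s,\qquad w_{p,l}:=\frac{a_l\,s\sin(\xi_{p,l}/2)}P.$$

Then $c\beta\le\theta_p\le\beta/150$ and $1\le\sum w_{p,l}\le3\pi$. Let $z_i$ have the complex coordinates $\sqrt{w_{p,l}}\,e^{\mathrm i\xi_{p,l}i}$. Summing the cosines in $\Phi(u)=\frac1s\sum_{v=0}^{s-1}R(u+v)$ gives

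$$\Phi(u)=-\frac1P\sum_p\sin\frac{\theta_p}2\,V_p\Big(u-\frac12\Big),\qquad V_p(x):=\sum_la_l\cos\Big(\xi_{p,l}x-\frac{\theta_p}2\Big).$$

We take $\gamma:=\frac AP\sum_p\sin(\theta_p/2)\cos(\theta_p/2)$.

*An upper bound on $V_p$.* Fix $p$ and drop it from the notation. Write $x=\nu s+x'$ with $\nu$ an integer and $|x'|\le s/2$, and put $\vartheta:=2\pi x'/s$. Then

$$V(x)=\operatorname{Re}\big(e^{-\mathrm i\theta(\nu+1/2)}Z\big),\qquad Z:=e^{\mathrm i\xi_1x'}\Big(1+\beta\sum_{l=1}^{s-1}\frac{e^{\mathrm il\vartheta}}{l^2}\Big).$$

The factor in parentheses has real part at least $1/2$. Its imaginary part has absolute value at most $\beta(1+\ln s)|\vartheta|\le2|\vartheta|$. Thus $Z=|Z|e^{\mathrm i\chi}$ with $|\chi|\le5|\vartheta|$.

The identity $\sum_{l\ge1}(1-\cos l\vartheta)/l^2=\pi|\vartheta|/2-\vartheta^2/4$ gives

$$A^2-|Z|^2=\sum_{l,m}a_la_m\big(1-\cos(l-m)\vartheta\big)\ge2\beta\sum_{l=1}^{s-1}\frac{1-\cos l\vartheta}{l^2}\ge2\beta\Big(\frac\pi4|\vartheta|-\frac2{s-1}\Big).$$

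Since $|Z|\le A\le2$, we obtain $|Z|\le A-\beta|\vartheta|/3+2\beta/s$.

Suppose that $\theta(\nu+\frac12)$ is at distance at least $\alpha$ from $2\pi\mathbb Z$, where $0<\alpha\le\beta/100$. Considering $|\chi|\le\alpha$ and $|\chi|>\alpha$ separately shows that $\cos(\theta(\nu+\frac12)-\chi)\le\cos\alpha+\alpha|\chi|$. Consequently,

$$V(x)\le|Z|\cos\alpha+10\alpha|\vartheta|\le A\cos\alpha+\frac{2\beta}s-\frac{\beta|\vartheta|}5. \tag{3.8}$$

We may always take $\alpha=\theta/2$. If $p$ divides neither $\nu$ nor $\nu+1$, we may take $\alpha=3\theta/2$.

*Proof of (i) and (iii).* Part (i) follows from (3.8) with $\alpha=\theta/2$. In (iii) we have $0\le\nu\le s$. If $\nu=0$, then $|\vartheta|\ge1/10$, and the last term of (3.8) improves (i) by $c\beta^2$.

If $\nu\ge1$, we use the bound $\operatorname{lcm}(1,\dots,m)\ge2^m$ for $m\ge7$ [Nair 82]. It gives

$$\operatorname{lcm}(P+1,\dots,2P)=\operatorname{lcm}(1,\dots,2P)>s(s+1).$$

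Some $p$ therefore fails to divide $\nu(\nu+1)$. Taking $\alpha=3\theta/2$ for this $p$ improves (i) by

$$\frac AP\sin\frac\theta2\Big(\cos\frac\theta2-\cos\frac{3\theta}2\Big)\ge c\beta^4.$$

Both improvements dominate $\beta^2/s$ for large $s$.

*Proof of (ii).* For $|x|\le3/2$,

$$V(x)\ge A\cos\frac\theta2-\frac{x^2}2\sum a_l\xi_l^2-\frac{\theta|x|}2\sum a_l\xi_l\ge A\cos\frac\theta2-\frac{C\beta}s.$$

*Proof of (iv).* Averaging multiplies coordinate $(p,l)$ by a number of modulus $\sin(\theta_p/2)/(s\sin(\xi_{p,l}/2))$. For $l=1,2$, this is at least $c\beta$, and $w_{p,l}\ge c\beta/P$. If $s\nmid u$, then

$$|e^{\mathrm i\xi_{p,1}u}-1|+|e^{\mathrm i\xi_{p,2}u}-1|\ge|e^{2\pi\mathrm iu/s}-1|\ge4/s.$$

Add the contributions of these two coordinates over all $p$. □

**Theorem 3.4** For every sufficiently large $k$, there is an instance of (MCP) with $k$ identical polyhedral commodities and the following property. For every numbering, there is a starting point from which BGS has

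$$e(N)\ge cD^2/\log k\qquad\text{for all }N\le ck/\log^2k.$$

Hence the worst case of $e(N)/D^2$ over instances with identical commodities, and over starting points, is $\Theta(1/\log N)$.

**Proof:** Apply Lemma 3.3 with $s=k$. Put $N:=\lfloor c_0s\beta^2\rfloor$ and $\epsilon:=c_0\beta^{3/2}/s$, with $c_0$ a small constant. Let $h_j$ be the unit coordinate vector of $\mathbb R^s$ indexed by $j\bmod s$, and let $\bar h$ be the mean of these $s$ vectors. Let $T$ be the convex hull of

$$y_j:=(z_j,\ h_j,\ -2\eta j/s)\quad(1-s\le j\le Ns),\qquad y_*:=(0,\ \bar h,\ -\gamma/4).$$

Its diameter is at most $C$. Start the $q$th commodity at $y_{q-s}/s$. We will choose $f$ so that step $i$ installs $y_i/s$. The total flow $t_i$ then has first two components $(\bar z_i,\bar h)$.

At the points $(\bar z_i,\bar h)$, $0\le i\le Ns$, prescribe the value $0$ and the gradient $(\frac12\bar z_i,-\epsilon h_i)$. All $\bar z_i$ have the same norm, so (2.1) reduces to

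$$\tfrac12\epsilon^2\|h_i-h_j\|^2\le\tfrac18\|\bar z_i-\bar z_j\|^2.$$

This holds by (iv). Let $\varphi$ be a convex interpolant with 1-Lipschitz gradient, and set $f(z,h,\kappa):=\varphi(z,h)+\kappa$.

By convexity, $y_i/s$ is the unique solution at step $i$ if $y_i$ is the unique minimizer of $\langle\nabla f(t_i),\cdot\rangle$ over $T$. We have

$$\langle\nabla f(t_i),y_{i+u}-y_i\rangle=\tfrac12\big(\Phi(u)-\Phi(0)\big)+\epsilon\mathbf 1_{s\nmid u}-2\eta u/s.$$

For $u\ne0$ and large $s$, this is positive in each of the three possible cases.

- If $u<s/40$ and $s\nmid u$, it is at least $\epsilon-2\eta>0$.
- If $u<0$ and $s\mid u$, it is at least $-\eta+2\eta>0$.
- If $u\ge s/40$, it is at least $c\beta^4-\eta-2\eta N>0$, by (iii) and the choice of $c_0$.

Also $\langle\nabla f(t_i),y_*-y_i\rangle\ge-\frac12\Phi(0)-\gamma/4>0$. Thus BGS follows the prescribed sequence.

Along it, $f(t_i)\ge-2\eta N\ge-\gamma/8$. On the other hand, smoothness gives

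$$\varphi(0,\bar h)\le\langle\tfrac12\bar z_0,-\bar z_0\rangle+\tfrac12\|\bar z_0\|^2=0,$$

so $F^*\le f(y_*)\le-\gamma/4$. The error is therefore at least $\gamma/8$ throughout. For the last assertion, given a large number $N$ of sweeps, take $k=N^2$ and compare with Theorem 3.2. □

## 4. PARALLEL METHODS

### 4.1. A PARALLEL BLOCK GAUSS-SEIDEL ALGORITHM

Let $k=Ms$ with $s\ge2$, and divide the numbered commodities into $s$ consecutive groups of size $M$. The scaled subproblems and the delayed installation below come from [Chen and Meyer 87].

**PBGS Algorithm**

> step 1: choose a feasible $x$; $i\leftarrow0$;
>
> step 2: $i\leftarrow i+1$; let $t'$ be the total flow after the updates of minor iterations $1,\dots,i-2$ (the initial total if $i\le2$);
>
> step 3: in parallel, for each $q$ in the next group in cyclic order, let $d_q$ solve
> $$\min\Big\{\tfrac1\sigma\big(f(t'+\sigma d)-f(t')\big):x_q+d\in\Omega_q\Big\};$$
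> the update of minor iteration $i$ is $x_q\leftarrow x_q+d_q$ for these $q$;
>
> goto step 2

**Remarks**

The scale factor $\sigma\in[0,M]$ may differ from one subproblem to the next, and $\sigma=0$ denotes the linearized subproblem. A sweep consists of $s$ minor iterations, and $e(N)$ is measured once $Ns$ updates have been installed.

The upper bounds below hold equally for the *unpipelined* form, in which $t'$ includes update $i-1$. With $M=\sigma=1$, that form is BGS. In every case the new flow $x_q^+$ satisfies

$$\langle\nabla f(t'+\sigma d_q),x_q^+-x\rangle\le0\qquad(x\in\Omega_q). \tag{4.1}$$

### 4.2. CONVERGENCE OF PBGS

**Theorem 4.1** For identical commodities, every starting point and every $N\ge2$, PBGS satisfies $e(N)\le CD^2/\log\min\{N,s\}$.

**Proof:** Let $y_i$ be $s$ times the new total flow of the group treated at minor iteration $i$, minus $t^*$. Use the starting flows for $i\le0$. Then $y_i\in T-t^*$, and $\|t'+\sigma d_q-t_i\|\le3D/s$. Summing (4.1) over the group gives

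$$\langle g_i,y_i-y\rangle\le3D^2/s\qquad(y\in T-t^*).$$

For $s\ge6$, apply Lemma 3.1 with $\delta=3/s$. For $s<6$, the argument for (3.2) already gives $e(N)\le CD^2$. □

For distinct commodities, we show that long runs of a random numbering behave almost identically.

**Lemma 4.2** Let $r\ge3$ be an integer with $r^5\le k/n$. Divide the positions $1,\dots,k$ into $r$ batches whose sizes $b$ satisfy $|rb/k-1|\le1/r$. For each commodity, let $\chi_q$ be a $(\Gamma D/k)$-Lipschitz function from a fixed ball of radius $D$ in $\mathbb R^n$ to $[0,\Gamma D^2/k]$. Under a uniformly random numbering, with probability at least $1-\exp(-k^{2/5}/2)$,

$$\Big|\,r\sum_{q\in\mathcal B}\chi_q-\sum_{q=1}^k\chi_q\Big|\le\frac{5\Gamma D^2}r$$

throughout the ball, for every batch $\mathcal B$.

**Proof:** A sum of $b$ numbers from $[0,a]$, sampled without replacement, deviates from its mean by at least $\lambda$ with probability at most $2\exp(-2\lambda^2/(ba^2))$ [Hoeffding 63]. At a fixed point, $r\sum_{\mathcal B}\chi_q$ therefore deviates from its mean by at least $\Gamma D^2/r$ with probability at most $2e^{-k/r^3}$. That mean is within $\Gamma D^2/r$ of $\sum_q\chi_q$.

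The ball has a $(D/r)$-net with at most $(3r)^n$ points. Passing from the net to the ball costs at most $3\Gamma D^2/r$. Since $2r(3r)^n\le e^{nr^2/2}\le e^{k/(2r^3)}$, the union bound gives failure probability at most $e^{-k/(2r^3)}\le\exp(-k^{2/5}/2)$. □

**Theorem 4.3** There are absolute constants $C$ and $\Lambda_0$ with the following property. Suppose that

$$\Lambda:=\min\{k/M,\ k/n\}\ge\max\{\Lambda_0,\Gamma^{20}\},$$

and number the commodities once, uniformly at random. With probability at least $1-2\exp(-k^{2/5}/2)$, PBGS satisfies

$$e(N)\le\frac{CD^2}{\log\min\{N,\ k/M,\ k/n\}}$$

simultaneously for all starting points, all scale factors in $[0,M]$ and all $N\ge2$. The same holds for BGS, with $M=1$.

**Proof:** Let $r:=\lfloor\Lambda^{1/5}\rfloor$. Merge the $s$ groups into $r$ batches of consecutive groups, as equally as possible. Each batch size $b$ satisfies $|rb/k-1|\le r/s\le1/r$. Apply Lemma 4.2 to the two families

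$$\chi_q(u):=\max_{x\in\Omega_q}\langle u,x-x_q^*\rangle\quad(\|u\|\le D),$$

$$\psi_q(t):=\max_{x\in\Omega_q}\langle\nabla f(t),x_q^*-x\rangle\quad(\|t-t^*\|\le D).$$

The second family has the required range because $\psi_q(t^*)=0$. Assume that both conclusions hold. This event does not depend on the run of the algorithm. Write $\psi:=\sum_q\psi_q$.

Now count time in batches. For the $i$th batch $\mathcal B$ to be processed, let

$$y_i:=r\sum_{q\in\mathcal B}(x_q^+-x_q^*),$$

using the starting flows for $i\le0$. The total flow after that batch is $t_i=t^*+\frac1r\sum_{v=0}^{r-1}y_{i-v}$. The first family gives $\|y_i\|\le D+5\Gamma D/r\le2D$. The second gives, for all $j$,

$$\langle g_i,y_j\rangle\ge-\psi(t_i)-5\Gamma D^2/r. \tag{4.2}$$

The state seen by a commodity $q\in\mathcal B$ differs from the state at the end of the batch in at most $b+M$ commodities. Hence

$$\|t'+\sigma d_q-t_i\|\le(b+2M)\Gamma D/k\le4\Gamma D/r.$$

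By (4.1), $\langle g_i,x_q^+-x_q^*\rangle\le-\psi_q(t_i)+4\Gamma^2D^2/(rk)$. Summing over the batch,

$$\langle g_i,y_i\rangle\le-\psi(t_i)+13\Gamma^2D^2/r. \tag{4.3}$$

Since $\psi\ge0$, (4.2) and (4.3) imply (3.1) with $B=2D$ and $\delta=5\Gamma^2/r\le10\Lambda^{-1/10}$. Apply Lemma 3.1 with $r$ in place of $s$. □

**Remarks**

Fix a network, $\Gamma$ and an accuracy $\varepsilon D^2$. For all sufficiently large $k$, the theorem guarantees this accuracy after $e^{C/\varepsilon}$ sweeps, for every $M$ up to a fraction of $k$ that depends only on $\varepsilon$ and $\Gamma$. In that range, the guaranteed number of parallel steps is proportional to $k/M$. The theorem also applies to the example at the start of Section 3, for which the natural numbering needs order $k$ sweeps.

### 4.3. WORST-CASE PERFORMANCE FOR PBGS

Theorem 3.4 uses a general smooth convex objective, and Theorem 3.2 shows that a quadratic one could not replace it. Once the data are stale, affine delays on a network are enough.

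**Theorem 4.4** Let $s$ be even and sufficiently large, and let $N$ be arbitrary. There are an acyclic traffic network with nondecreasing affine delays, a number $M$, and $s$ groups of $M$ commodities with the following properties.

Each commodity has one origin and one destination, and all groups have the same composition. From a suitable starting point, PBGS with any scale factors in $[0,1]$ satisfies

$$F-F^*\ge cF^*/\log s>0$$

throughout its first $N$ sweeps. If $N\le\sqrt s$, the instance can be chosen so that every installed update strictly decreases $F$.

The same conclusions hold, with the bound $cD^2/\log s$, for an instance of (MCP) with identical polyhedral commodities and quadratic $f$.

**Proof:** Put $r:=s/2$. Apply Lemma 3.3 with $r$ in place of $s$, and write $W:=R(0)$ and $\gamma':=\gamma/(8W)$. We first describe a set of routing options abstractly, and then realize them as paths.

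*Step 1: the options.* On a finite probability space, define random signs $Y_j$, for $1-r\le j\le Nr$, as follows.

- With probability $\frac12$, draw $\xi$ with probabilities $w_\xi/W$ and draw $\phi$ uniformly from $\{0,\pi/2\}$. Then draw the $Y_j$ independently with means $\cos(\xi j+\phi)$.
- With probability $\frac12$, draw independent fair signs $\zeta_j$. Then draw the $Y_j$ independently with means $(\zeta_j-\zeta_{j-1})/2$.

This gives

$$\mathbb E\,Y_jY_{j+v}=\frac{R(v)}{4W}+G(v),$$

where $G(0)=\frac34$, $G(\pm1)=-\frac18$, and $G=0$ elsewhere.

Give option $j$ the fixed cost $\kappa_j:=-\rho j$. If $N\le\sqrt s$, take $\rho:=1/r^2$. Otherwise take $\rho>0$ so small that $\rho(N+1)r<\min\{1/(40r),\gamma'/2\}$. Add two special options, each of fixed cost $-\gamma'$, whose signs are an independent fair sign and its negative.

For a probability vector $\mu$ on the options, put

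$$\bar Y:=\sum\mu_jY_j,\qquad\Psi(\mu):=\tfrac12\mathbb E\,\bar Y^2+\sum\mu_j\kappa_j.$$

The marginal cost of option $j$ at $\mu$ is $\mathbb E\,\bar YY_j+\kappa_j$. The equal mixture of the special options has $\Psi=-\gamma'$, while every mixture of numbered options has $\Psi\ge-\rho Nr\ge-\gamma'/2$.

*Step 2: the cheapest options.* Let $\mu^j$ be uniform on $\{j-r+1,\dots,j\}$. We claim that $j+1$ is the unique cheapest option at $\mu^j$ for $0\le j<Nr$, and at $\frac12(\mu^{j-1}+\mu^j)$ for $1\le j<Nr$.

First compare the numbered options without their fixed costs. Each of the two weight vectors is symmetric about a center. Option $j+1$ therefore ties with its mirror image, which is $j-r$ or $j-r-1$ respectively, if that option exists.

The contribution of $G$ is at most $-1/(16r)$ for this pair and is nonnegative for every other option. By (i) and (ii), the contribution of $R$ can favor another option by at most $\eta=o(1/r)$. So every numbered option outside the pair is more expensive by at least $1/(20r)$. By (iii), an option $j'$ with $j'-j\ge r/40$ is more expensive by at least $c\beta^4$.

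Now restore the fixed costs. They break the mirror tie in favor of $j+1$. They favor a later option by less than $1/(40r)$, except when $\rho=1/r^2$ and $j'-j\ge r/40$. In that case they favor it by at most $N/r=o(\beta^4)$. Finally, a special option costs $-\gamma'$, whereas option $j+1$ costs at most $(-\gamma+\eta)/(4W)<-\gamma'$. This proves the claim.

*Step 3: the trajectory.* Let $T$ be the convex hull of the vectors $(Y_j,\kappa_j)$, with the mean-square norm on the first component. Let $\Omega_q:=T/k$ and $f(Y,\kappa):=\frac12\mathbb E\,Y^2+\kappa$. Then $D\le3$.

Start groups $2j-1$ and $2j$ on option $j-r$, for $1\le j\le r$. We claim that minor iterations $2j+1$ and $2j+2$ put their groups on option $j+1$. Inductively, the state after $2j$ updates is $\mu^j$, and after $2j+1$ updates it is $\frac12(\mu^j+\mu^{j+1})$. Iteration $2j+2$ therefore sees $\mu^j$. Iteration $2j+1$ sees $\frac12(\mu^{j-1}+\mu^j)$, or $\mu^0$ if $j=0$.

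By Step 2, option $j+1$ is strictly cheapest in every case. A commodity's own move changes the marginal costs in its subproblem by $O(1/k)$, because $\sigma\le1$. There are finitely many strict comparisons, so all of them survive when $M$ is large. This proves the claim, and the error remains at least $\gamma'/2$.

Suppose that $\rho=1/r^2$. Each update lowers the fixed-cost part of $\Psi$ by $\rho/2$. The quadratic part has the same value at every $\mu^j$. At the midpoint of $\mu^j$ and $\mu^{j+1}$, it is lower by

$$\frac{\mathbb E(Y_{j+1}-Y_{j+1-r})^2}{8r^2}<\frac1{2r^2}=\frac\rho2.$$

Thus every update strictly decreases $\Psi$.

*Step 4: the network.* We must stop a route from changing options at a shared arc. We do so with a labeling device of the kind used to force canonical paths in [Chuzhoy et al. 07].

Renumber all options as $1,\dots,m$, and put $\ell_j:=(j,j^2)$. Let the atoms of the probability space be $\omega=1,\dots,d$, with probabilities $b_\omega$. Choose an integer $Q>dm^2$.

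For every $\omega$, every sign $\varepsilon$ and every $z\in\mathbb Z_Q^2$, create an arc $(\omega,\varepsilon,z)$ with its own two endpoints and delay $2b_\omega t$. Create an origin $o_z$ and a destination $o'_z$, with unit demand between them. For every option $j$ and every $z$, add the following connecting arcs:

- from $o_z$ to the tail of $(1,Y_j(1),z+\ell_j)$, with constant delay $1+\kappa_j>0$;
- for $\omega<d$, from the head of $(\omega,Y_j(\omega),z)$ to the tail of $(\omega+1,Y_j(\omega+1),z+\ell_j)$, with zero delay;
- from the head of $(d,Y_j(d),z+d\ell_j)$ to $o'_z$, with zero delay.

A path from $o_z$ to $o'_z$ uses connectors of some options $j_1,\dots,j_d$, and then an exit connector of an option $j$. These satisfy $\sum_\omega\ell_{j_\omega}\equiv d\ell_j\pmod Q$. By the choice of $Q$, equality holds over the integers. It follows that $\sum_\omega(j_\omega-j)^2=0$. Each origin-destination pair thus has exactly one path for each option.

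If every pair uses the same mixture $\mu$, arc $(\omega,\varepsilon,z)$ carries flow $(1+\varepsilon\bar Y(\omega))/2$. Then

$$F=Q^2\big(\tfrac32+\Psi(\mu)\big),$$

and the path of option $j$ has delay $2+\mathbb E\,\bar YY_j+\kappa_j$.

Split each unit demand into $sM'$ equal commodities and assign $M'$ of them to each group, so that $M=Q^2M'$. A commodity's own move changes a path delay by at most $2/(sM')$. For large $M'$, Step 3 therefore applies to all pairs simultaneously. We obtain $F-F^*\ge Q^2\gamma'/2$ and $0<F^*\le\frac32Q^2$, as required. □

**Remarks**

For the unpipelined form, take $r=s$, start group $j$ on option $j-r$, and use only the states $\mu^j$. The same proof then applies. With $M=1$ and $\sigma=0$, a commodity's own move plays no role, and the method for identical commodities is the Frank-Wolfe method in which the iterate is the mean of the last $s$ subproblem solutions. By Theorem 4.1 and this construction, its worst-case error after any $N\ge s$ sweeps is $\Theta(D^2/\log s)$.

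## 5. DIRECTIONS FOR FURTHER RESEARCH

### 5.1. COMMODITIES DEFINED BY ORIGINS

Theorem 4.3 controls all starting points at once by approximating every feasible gradient, and this is why it needs $k$ large relative to $n$. For a starting point chosen independently of the numbering, it may be enough that each origin contributes a small share of the flow on most arcs. We have not proved this, nor have we shown that the dependence on $k/n$ is sharp.

### 5.2. SEPARABLE DELAYS AND RATIO CHECKS

For sequential BGS with identical commodities, affine delays give a polynomial rate, while general smooth convex objectives give a logarithmic one. We do not know the exact rate for separable nonlinear delays, such as the usual quartic ones.

For the parallel method, Theorem 4.4 shows that a test asking only for a decrease in the objective does not prevent a stall of $\lfloor\sqrt s\rfloor$ sweeps. The ratio check of [Chen and Meyer 87] asks for a prescribed fraction of the linearized improvement and otherwise shrinks a trust region. It remains to determine which thresholds in that check restore a polynomial rate independent of $k$.
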